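# HOW SLOW MAY A DEVICE BE?

Claude

*Autonomous unpublished manuscript*

## THE OPTIMAL TIME FOR DISTRIBUTED LEARNING FROM PARTIAL DERIVATIVES

### ABSTRACT

A distributed learning algorithm can accommodate a slow device by asking it for a few partial derivatives on a few data points. We ask how far this workload can be cut. For non-convex losses with Lipschitz partial derivatives, in high dimension and without faults, we determine the optimal time to reach an approximate stationary point, up to logarithmic factors, for every partition of the data and every profile of device speeds. Let $K$ be the number of passes that coordinate descent needs over $N$ data points in dimension $d$. Then any $k$ of the points must receive about $1+K\min\{1,\sqrt{dk}/N\}$ passes on average, and a new algorithm meets all these requirements at once. In particular, a device that holds one point out of $\sqrt d$ must keep the full pace, even if all other losses are public. Also, the savings from sampling coordinates and from sampling data do not multiply. The lower bound covers all randomized algorithms and allows exact answers.

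## 1 Introduction

Phones and laptops that train a model together differ widely in speed, and each can work only on its own data. Waiting for the slowest one wastes time, while ignoring it changes the objective. The algorithm HGO [1] offers a compromise. It counts work in partial derivatives of single data points, and lets each device return as many coordinates of a mini-batch gradient as it can finish before a deadline.

HGO converges up to an error that depends on the bias and variance of the local data. Its analysis does not say how much work a slow device must do if that error is to be avoided. Its authors close by asking which hardware profiles can reach a prescribed accuracy in a prescribed time. One might hope that a device with a small share of the data needs only a correspondingly small number of passes over it. We show that this is false, and we find the right number.

**Summary of Key Contributions:** Let $L$ be the Lipschitz constant of the partial derivatives, $F_0$ the initial gap and $\varepsilon$ the target gradient norm. Put $K=LF_0/\varepsilon^2$. Order the devices by the time they need for one pass over their own data, $\tau_1\ge\dots\ge\tau_n$. Let $k_i$ be the number of points on the first $i$ devices. For $d\ge K^2$, the optimal time is, up to logarithmic factors,

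$$\Phi:=\max_{i\in[n]}\ \tau_i\big(1+K\rho(k_i)\big),\qquad \rho(k):=\min\Big\{1,\frac{\sqrt{dk}}{N}\Big\}.\tag{1}$$

1. We give an algorithm, PACE, that attains (1). It updates about $\sqrt d$ coordinates per round and adapts each device's sampling rate.
2. We prove the matching lower bound, which is the main result. It makes no linear-span or finite-precision assumption.
3. For a single machine, the optimal number of partial derivatives is $\tilde\Theta(Nd+dK\min\{N,\sqrt{Nd}\})$. Mixing small blocks with small mini-batches cannot beat the better of the two extremes by more than logarithmic factors.

Section 2 sets up the model, and Section 3 presents the algorithm. Section 4 states the guarantees and their consequences. Section 5 covers earlier work, and Section 6 concludes. **Where the main text gives a sketch, the complete proof is in the appendix.**

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean or operator norm. The letters $c,C$ denote positive absolute constants that may change from line to line.

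### 2.1 Model setting

A set $X$ of $N$ data points is split into nonempty parts $\mathcal S_1,\dots,\mathcal S_n$. Worker $i$ holds $\mathcal S_i$, of size $N_i$. The objective is

$$\mathcal L(w)=\frac1N\sum_{x\in X}l(w,x),\qquad w\in\mathbb R^d .$$

A point $w$ is *$\varepsilon$-stationary* if $\|\nabla\mathcal L(w)\|\le\varepsilon$. All workers are correct, and we assume no similarity between their data.

### 2.2 Computational heterogeneity

An *entry* is one number $\partial_j l(w,x)$. As in [1], worker $i$ computes entries for $x\in\mathcal S_i$ at rate $\lambda_i$. It computes them one at a time, each in time $1/\lambda_i$. Workers run in parallel, and communication and all other computation are free.

A *pass* of worker $i$ consists of $N_id$ entries and takes time $\tau_i=N_id/\lambda_i$. We number the workers so that $\tau_1\ge\dots\ge\tau_n$, and put $k_i=N_1+\dots+N_i$.

An algorithm knows all the parameters. It may choose each query $(w,x,j)$, and its output, as any function of its random bits and of the answers received so far.

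### 2.3 Assumptions

**Assumption 1** (Smoothness). *For all $x,j,w,w'$, we have $|\partial_jl(w,x)-\partial_jl(w',x)|\le L\|w-w'\|$.*

This is the smoothness condition of [1], imposed here on every data point with a common constant. It allows the full gradient to have Lipschitz constant $L\sqrt d$.

**Assumption 2** (Initial gap). *$\mathcal L(0)-\inf\mathcal L\le F_0$.*

**Assumption 3** (High dimension). *$K=LF_0/\varepsilon^2$ satisfies $K_0\le K\le\sqrt d$, where $K_0$ is a sufficiently large absolute constant.*

Assumption 3 is in force throughout. A loss is *admissible* if it satisfies Assumptions 1 and 2.

**Definition 1.** *The optimal time $\tau^*$ is the infimum of the deadlines by which some algorithm outputs, for every admissible loss, an $\varepsilon$-stationary point with probability at least $2/3$.*

## 3 The Algorithm and its Time Complexity

PACE runs $E$ epochs of $M$ rounds, with parameters

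$$b=\lfloor\sqrt d\rfloor,\qquad M=\lfloor d/b\rfloor,\qquad E=\lceil1200K\rceil,\qquad \gamma=\frac1{12L},$$

$$\pi_i=\min\Big\{1,\ \max\big\{1/K,\ \rho(k_i)\sqrt{1+\ln N}\big\}\Big\}.$$

Each worker keeps a table $U_{x,j}$ that estimates its entries at the starting point $\tilde w$ of the epoch. The correction inside a round comes from SVRG [7]. The table update applies the PAGE recursion [8] to each entry separately.

**Algorithm 1** PACE: paced coordinate descent

*Parameter Server*

1. Set $w=\tilde w=0$, and have the workers initialize.
2. Repeat steps 3 and 4 for $E$ epochs.
3. Repeat for $M$ rounds:
   - Draw $j_1,\dots,j_b$ independently and uniformly from $[d]$, and broadcast them with $w$.
   - Collect the replies $V_{i,a}$ and set $g_a=\frac1N\sum_iV_{i,a}$.
   - Set $w\leftarrow w-\gamma\sum_{a=1}^b g_ae_{j_a}$.
4. Have the workers update their tables at $w$. Then set $\tilde w\leftarrow w$.
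5. Output the value of $w$ at the start of a uniformly random round.

*Worker $i$*

Each use of $B$ or $B'$ is a fresh Bernoulli($\pi_i$) coin. The difference $\Delta_{x,j}=\partial_jl(w,x)-\partial_jl(\tilde w,x)$ is computed only when its coin equals 1.

1. **Initialize:** set $U_{x,j}=\partial_jl(0,x)$ for all $x\in\mathcal S_i$ and $j\in[d]$.
2. **Round:** for each $a\in[b]$, send $V_{i,a}=\sum_{x\in\mathcal S_i}(U_{x,j_a}+B\Delta_{x,j_a}/\pi_i)$.
3. **Update:** for each $(x,j)$, set $U_{x,j}=\partial_jl(w,x)$ if $B'=1$. Otherwise add $B\Delta_{x,j}/\pi_i$ to $U_{x,j}$.

**Proposition 1** (Time complexity). *The expected running time of PACE is at most $C\Phi\log^{3/2}(2N)$.*

*Proof.* Initialization takes time $\tau_1$. In a round, worker $i$ computes at most $2Y_i$ entries, where $Y_i$ is binomial with mean $\mu_i=N_ib\pi_i\ge b/K\ge1/2$. We have

$$\mathbb E\,e^{Y_i/(2\mu_i)}\le\exp\big(\mu_i(e^{1/(2\mu_i)}-1)\big)\le e,$$

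so Jensen's inequality gives $\mathbb E\max_iY_i/\mu_i\le2(1+\ln n)$. A round therefore takes expected time at most $4(1+\ln n)\frac bd\max_i\pi_i\tau_i$.

The same argument, with $2d$ coins per data point in place of $b$, covers the table update. Since $Mb\le d$, an epoch takes expected time at most $12(1+\ln n)\max_i\pi_i\tau_i$. The claim follows from $n\le N$ and $K\pi_i\le1+K\rho(k_i)\sqrt{1+\ln N}$. □

## 4 Theoretical Guarantees

### 4.1 Convergence analysis

We first show that $\sqrt d$ random coordinates can be moved together with essentially the step size that is safe for one.

**Lemma 1.** *Suppose that Assumption 1 holds. Let $v=\zeta e_j$, where $j$ is uniform in $[d]$ and $\zeta$ is a square-integrable random scalar that may depend on $j$. If $v_1,\dots,v_b$ are independent copies of $v$ and $b\le\sqrt d$, then*

$$\mathbb E\,\mathcal L\Big(w+\sum_av_a\Big)\le\mathcal L(w)+b\langle\nabla\mathcal L(w),\mathbb Ev\rangle+bL\,\mathbb E\|v\|^2 .$$

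**Theorem 1** (Convergence). *For every admissible loss, the output $\hat w$ of PACE satisfies $\mathbb E\|\nabla\mathcal L(\hat w)\|^2\le\varepsilon^2/10$.*

*Proof.* (Sketch) The errors of different table entries are uncorrelated. Their total effect is governed by $\frac d{N^2}\sum_iN_i(1-\pi_i)/\pi_i^2$, which is at most 1. The descent in Lemma 1 then absorbs them. See Appendix A. □

### 4.2 A matching lower bound

**Theorem 2** (Unavoidable workload). *Let $S\subseteq X$ have $k\ge1$ points. Suppose an algorithm requests at most $Q$ entries from $S$ and, for every admissible loss, outputs an $\varepsilon$-stationary point with probability at least $2/3$. Then*

$$Q\ge c\,kd\Big(1+\frac{K\rho(k)}{\log^7d}\Big).$$

*This holds even if the algorithm is given the losses of all points outside $S$.*

*Proof.* (Sketch) We hide a sequence of about $K\rho(k)/\log^7d$ short keys. Each key is encoded in a sum of $k$ vectors, one for each point of $S$. Fewer than $ckd$ linear measurements of these vectors reveal almost nothing about it. A public function, common to all data points, decodes the sum.

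The hidden part of the loss is a smooth binary search tree. It exposes the next encoding only at points that exhibit the current key, and every approximate stationary point exhibits the last key. The Hessian of the tree is spread evenly over the $d$ coordinates, so Assumption 1 allows us to amplify it by nearly $\sqrt d$. See Appendix B. □

**Corollary 1** (Optimal time). *For every partition of the data and all rates $\lambda_1,\dots,\lambda_n$,*

$$\frac{c\,\Phi}{\log^7d}\ \le\ \tau^*\ \le\ C\,\Phi\log^{3/2}(2N).$$

*Proof.* Stop PACE at ten times the bound of Proposition 1. By Theorem 1 and two applications of Markov's inequality, it succeeds with probability at least $0.8$.

Conversely, any parallel run can be viewed as sequential by listing its queries in order of completion. By time $\tau$, workers $1,\dots,i$ finish at most $\tau\sum_{m\le i}N_md/\tau_m\le\tau k_id/\tau_i$ entries. Apply Theorem 2 to $S=\mathcal S_1\cup\dots\cup\mathcal S_i$, and maximize over $i$. □

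**Remark 1.** The lower bound also applies to Byzantine-resilient algorithms, because they must handle runs without faults. The upper bound makes no claim of resilience.

### 4.3 Consequences for the trade-offs

#### 4.3.1 Data share vs workload

Let one slow worker hold a single point, and let all the others be arbitrarily fast. If the other losses were zero, the partial derivatives of $\mathcal L$ would be $L/N$-Lipschitz. Coordinate descent would then need $O(1+K/N)$ passes.

For general public losses, the answer is $\tilde\Theta(1+K\min\{1,\sqrt d/N\})$ passes. At $N=\sqrt d$, the workload rises from $O(1)$ passes to $\tilde\Theta(K)$. Thus losses that cost nothing to evaluate can multiply the slow worker's task by nearly $\sqrt d$.

#### 4.3.2 Block size vs mini-batch size

For $n=1$, the optimal number of entries is

$$\tilde\Theta\big(Nd+dK\min\{N,\sqrt{Nd}\}\big).$$

Coordinate descent with full batches attains the first branch of the minimum. PAGE with full gradients and smoothness constant $L\sqrt d$ attains the second. Up to logarithms, the first is therefore optimal for $N\le d$ and the second for $N\ge d$.

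#### 4.3.3 Hardware profile vs time budget

Up to logarithmic factors, a time budget $\tau$ suffices exactly when

$$\lambda_i\ \ge\ \frac{N_id}{\tau}\big(1+K\rho(k_i)\big)\quad\text{for every }i.$$

With unequal speeds, the two methods above can be far from optimal, because they load all data points equally. For example, take $N=d$, $N_1=1$ and $\tau_1=K\tau_2$. Their guarantees call for time of order $K^2\tau_2$, whereas $\Phi=O(K\tau_2)$.

## 5 Related Work

Tyurin and Richtárik [15] determined optimal times for workers of unequal speeds that return whole stochastic gradients. With heterogeneous data and only the average loss assumed smooth, their bound charges the slowest worker a gradient for each of the $K$ steps. Tyurin [13] studies which further assumptions reduce the dependence on slow workers. Freya PAGE [14] treats finite sums when every worker can access all the data. None of these works counts partial derivatives.

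Coordinate descent [10] and PAGE [8] supply the two branches in Section 4.3.2. Cai et al. [3] combine coordinate updates with variance reduction under a condition that includes Assumption 1. In our setting their bound is $O(Nd+d\sqrt{Nd}\,K)$, and Theorem 2 shows that it is nearly optimal for $N\ge d$. The idea behind Lemma 1, that about $\sqrt d$ coordinate steps may overlap, appears in Liu et al. [9]. For convex problems, sliding methods query each summand at a rate set by its own smoothness, in some cases through partial derivatives [6]. Section 4.3.1 rules out a general principle of this kind in our setting.

The closest lower bound is that of Peng, Tang and Jia [11]: $\Omega(N+\sqrt NK)$ gradient queries for individually smooth finite sums. They also spread each secret weakly over all components, with the same square-root balance that we use. Their bound, even multiplied by $d$, has a leading term smaller than ours by $\sqrt{\min\{N,d\}}$, up to logarithms. It also does not address the workload of a subset of the data. For dimension-dependent lower bounds on scalar queries to a single function, see [12] and the work cited there.

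Our proof borrows three further ideas. Sequential revelation, and the use of monotonicity to exclude stationary points, come from Carmon et al. [4]. Progress that alternates between two summands appears in Arjevani and Shamir [2]. The encoding uses the inner-product extractor of Chor and Goldreich [5]. To our knowledge, the smooth search tree, its combination with a public decoder, and formula (1) are new.

## 6 Conclusion

We have determined, up to logarithmic factors, the time needed to learn from partial derivatives on devices with arbitrary speeds and data. The slowest devices may fall behind the pace of coordinate descent only when together they hold fewer than about $N^2/d$ points.

The result concerns worst-case non-convex losses, correct workers with known rates, and $d\ge K^2$. We have not optimized the constants or the logarithms. What replaces (1) in lower dimension, or under strong convexity? How does it change with a quantitative bound on data heterogeneity, or with Byzantine workers? These questions are not settled here.

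## A Proof of the upper bound

### A.1 Proof of Lemma 1

We first note that

$$\|\nabla\mathcal L(w)-\nabla\mathcal L(w')\|\le L\|w-w'\|_1.\tag{2}$$

For a $C^2$ function, Assumption 1 bounds the norm of each row of the Hessian by $L$. By symmetry it also bounds each column, which gives (2). The general case follows by mollification.

Since $j$ is uniform,

$$\|\mathbb Ev\|^2=d^{-2}\sum_j\mathbb E[\zeta\mid j]^2\le\mathbb E\|v\|^2/d.\tag{3}$$

Let $u=w+v_1+\dots+v_{a-1}$. The step $v_a$ changes only one coordinate, so

$$\mathcal L(u+v_a)\le\mathcal L(u)+\langle\nabla\mathcal L(u),v_a\rangle+\tfrac L2\|v_a\|^2.$$

By independence, (2), (3) and $\|v\|_1=\|v\|$,

$$\mathbb E\langle\nabla\mathcal L(u)-\nabla\mathcal L(w),v_a\rangle\le L(a-1)\,\mathbb E\|v\|\cdot\|\mathbb Ev\|\le\frac{L(a-1)}{\sqrt d}\,\mathbb E\|v\|^2 .$$

Sum over $a$, and use $b/2+b^2/(2\sqrt d)\le b$. □

### A.2 Proof of Theorem 1

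If $\pi_i<1$, then $\pi_i^2\ge(1+\ln N)\,dk_i/N^2$. Also $\sum_iN_i/k_i\le\sum_{m\le N}1/m\le1+\ln N$. Hence

$$\frac d{N^2}\sum_iN_i\,\frac{1-\pi_i}{\pi_i^2}\le1.\tag{4}$$

Number the rounds $t=1,\dots,EM$, and let $w_t$ be the iterate at the start of round $t$. With the quantities of that round, define

$$\beta_t=\frac1N\sum_xU_{x,\cdot}-\nabla\mathcal L(\tilde w),\qquad\Gamma_t=d\,\mathbb Eg_1^2.$$

Put $\Gamma=\sum_t\Gamma_t$ and $W=\sum_t\mathbb E\|\nabla\mathcal L(w_t)\|^2$. Both are finite, since the algorithm has finitely many outcomes.

Given the past and $j_a=j$, the mean of $g_a$ is the $j$-th coordinate of $\nabla\mathcal L(w_t)+\beta_t$. By (4), its variance is at most $L^2\|w_t-\tilde w\|^2/d$. Thus

$$\Gamma_t\le2\mathbb E\|\nabla\mathcal L(w_t)\|^2+2\mathbb E\|\beta_t\|^2+L^2\mathbb E\|w_t-\tilde w\|^2.\tag{5}$$

**Displacement.** At any time in epoch $e$, including its end, $w-\tilde w$ is a sum of at most $d$ increments $-\gamma g_ae_{j_a}$. Split each increment into its conditional mean and a martingale difference. Bound the sum of the means by Cauchy–Schwarz and (3), and the rest by orthogonality. This gives

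$$\mathbb E\|w-\tilde w\|^2\le Z_e:=4\gamma^2\frac bd\sum_{t\text{ in epoch }e}\Gamma_t,\qquad ML^2\sum_eZ_e\le\frac\Gamma{36}.\tag{6}$$

**Table error.** For $x\in\mathcal S_i$, an update changes the error $\epsilon_{x,j}=U_{x,j}-\partial_jl(\tilde w,x)$ to

$$\epsilon_{x,j}^+=(1-B')\big(\epsilon_{x,j}+(B/\pi_i-1)\Delta_{x,j}\big).$$

The errors start at zero and the coins are independent. By induction, $\mathbb E[\epsilon_{x,j}\epsilon_{x',j}]=0$ for $x\ne x'$. Moreover,

$$\mathbb E(\epsilon_{x,j}^+)^2\le(1-\pi_i)\big(\mathbb E\epsilon_{x,j}^2+L^2Z_e/\pi_i\big).$$

So the sum of $\mathbb E\epsilon_{x,j}^2$ over all epochs is at most $(1-\pi_i)\pi_i^{-2}L^2\sum_eZ_e$. By (4) and (6), $\sum_t\mathbb E\|\beta_t\|^2\le\Gamma/36$. Summing (5) now gives $\Gamma\le2W+\Gamma/12$, so $\Gamma\le3W$.

**Descent.** Apply Lemma 1 to each round, conditionally on the past. Using $\langle u,u+\beta\rangle\ge\frac12\|u\|^2-\frac12\|\beta\|^2$ and summing, we obtain

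$$F_0\ge\frac{\gamma b}d\Big(\frac W2-\frac\Gamma{72}-\frac\Gamma{12}\Big)\ge\frac{\gamma bW}{5d}.$$

Since $Mb\ge d/2$, we conclude that $W/(EM)\le120LF_0/E\le\varepsilon^2/10$. □

## B Proof of the lower bound

Fix $S$ with $|S|=k$, and write $\rho=\rho(k)$. By Assumption 3, we may take $d$ larger than any absolute constant.

### B.1 Hiding a label from linear measurements

A *measurement* of vectors $(\xi_x)_{x\in S}$ is a number $\langle\xi_x,v\rangle$, where $x$ and $v$ may depend on earlier answers. The *transcript* consists of the procedure's randomness and all its answers.

**Lemma 2.** *Let the $\xi_x$ be independent $\mathcal N(0,I_D/D)$ vectors, and let $q=k^{-1/2}\sum_x\xi_x$. Given the transcript of at most $kD/8$ measurements, the probability that $q$ lies in any given ball of radius $\delta\le1$ is at most $e^D\delta^{3D/4}$.*

*Proof.* By induction on the measurements, the $\xi_x$ are conditionally independent Gaussians with covariances $(I-\Pi_x)/D$. Here $\Pi_x$ is the projection onto the directions measured in $\xi_x$.

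The average of the $\Pi_x$ has trace at most $D/8$. Hence at least $3D/4$ of the eigenvalues $\sigma_j^2$ of the conditional covariance of $q$ are at least $1/(2D)$. Under the conditional law, for any center $a$,

$$\Pr(\|q-a\|\le\delta)\le e^D\,\mathbb E\,e^{-D\|q-a\|^2/\delta^2}\le e^D\prod_j\Big(1+\frac{2D\sigma_j^2}{\delta^2}\Big)^{-1/2}\le e^D\delta^{3D/4}.\qquad\square$$

From now on, $\delta=e^{-100}$.

**Lemma 3.** *Let $\mathbb F$ be a finite field with $|\mathbb F|\le e^D$. There is a finite set $\mathcal A\subset[-D^{-1/2},D^{-1/2}]^{2D}$, whose points are at least $8\delta$ apart and carry labels in $\mathbb F$, with the following property.*

*Let the $\xi_x$ be independent $\mathcal N(0,I_{2D}/D)$ vectors, and let $q=k^{-1/2}\sum_x\xi_x$. Let $\mathcal E_y$ be the event that $\|q-a\|_\infty\le\delta/\sqrt D$ for some $a\in\mathcal A$ with label $y$. Then every $\mathcal E_y$ has positive probability. For any procedure making at most $kD/8$ measurements, the law of its transcript given $\mathcal E_y$ is within total variation $e^{-D}$ of a law that does not depend on $y$.*

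*Proof.* The unit ball of $\mathbb R^D$ has volume at most $(2\pi e/D)^{D/2}$. The balls of radius $8\delta$ around a maximal $8\delta$-separated subset of $[-D^{-1/2},D^{-1/2}]^D$ cover this cube. Comparing volumes, we find an $8\delta$-separated subset $\mathcal A_0$ of size $\lceil(17\delta)^{-D}\rceil$.

Embed $\mathcal A_0$ injectively in $\mathbb F^\nu$, with $\nu$ minimal. Then $|\mathbb F|^\nu\le|\mathcal A_0||\mathbb F|\le\delta^{-D}$. Put $\mathcal A=\mathcal A_0\times\mathcal A_0$, and label $(a,a')$ by the inner product $a\cdot a'$ in $\mathbb F^\nu$.

The *cell* of $a\in\mathcal A_0$ is the cube of half-side $\delta/\sqrt D$ around it. The cells are disjoint and lie in the ball of radius 2. Each half of $q$ therefore falls in some cell with probability at least

$$(17\delta)^{-D}\,(2\delta/\sqrt D)^D\,(D/2\pi)^{D/2}e^{-2D}\ge e^{-6D}.$$

So the event $\mathcal E=\bigcup_y\mathcal E_y$ satisfies $\Pr(\mathcal E)/|\mathbb F|\ge e^{-13D}$.

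Enrich each answer by revealing the contributions of the two halves separately. Given the enriched transcript $\omega$, the halves of $q$ are independent. Let $\mu,\mu'$ be their vectors of conditional cell probabilities. Each vector sums to at most 1. By Lemma 2, its entries are at most $e^D\delta^{3D/4}$. Hence $\|\mu\|\|\mu'\|\le e^D\delta^{3D/4}$.

For a nontrivial additive character $\chi$ of $\mathbb F$, the matrix $(\chi(a\cdot a'))_{a,a'\in\mathbb F^\nu}$ has orthogonal rows, so its norm is $|\mathbb F|^{\nu/2}$. Expanding the indicator of $a\cdot a'=y$ in characters gives

$$\Big|\Pr(\mathcal E_y\mid\omega)-\frac{\Pr(\mathcal E\mid\omega)}{|\mathbb F|}\Big|\le\delta^{-D/2}\,e^D\delta^{3D/4}=e^{-24D}.$$

Integrating over all transcripts shows that $\Pr(\mathcal E_y)>0$. Integrating over any set $\Omega$ of transcripts and normalizing gives $|\Pr(\Omega\mid\mathcal E_y)-\Pr(\Omega\mid\mathcal E)|\le2e^{-11D}\le e^{-D}$. □

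### B.2 The hard loss

In B.2–B.4 we assume that $k\le d^2$, and fix $T=2^J$ with $2\le T\le\sqrt d$. Put $D=\lfloor d/4\rfloor$ and $\ell=\lceil10\log_2d\rceil$.

**Variables.** Let $r$ consist of the first $2D$ coordinates of $w$. On the remaining coordinates, fix $T\ell$ orthonormal vectors whose entries are at most $2/\sqrt d$ in absolute value. The discrete cosine basis provides them. Let $z=(z_1,\dots,z_T)$, with $z_t\in\mathbb R^\ell$, be the coefficients of $w$ along these vectors.

**Secrets.** Apply Lemma 3 with the field of size $T2^\ell$, identified with $[T]\times\{\pm1\}^\ell$. Write $(t(a),s(a))$ for the label of $a$. Independently for each $t\in[T]$:

- draw a uniform *key* $s_t\in\{\pm1\}^\ell$;
- draw *shares* $(\xi_{t,x})_{x\in S}$ from the Gaussian law conditioned on $\mathcal E_{(t,s_t)}$.

The vector $q_t=k^{-1/2}\sum_x\xi_{t,x}$ lies within distance $\sqrt2\delta$ of a point $a_t\in\mathcal A$ with label $(t,s_t)$. In particular, $\|q_t\|\le2$ and $\|q_t\|_\infty\le2/\sqrt D$.

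Let $\Xi_t$ be the matrix with columns $\xi_{t,x}$. For an absolute constant $C_1\ge1$, with probability at least $0.99$,

$$\|\xi_{t,x}\|\le C_1,\qquad\|\xi_{t,x}\|_\infty\le C_1\sqrt{\ell/d},\qquad\|\Xi_t\|^2\le C_1\sqrt k\qquad\text{for all }t,x.\tag{7}$$

To see this, recall that a Gaussian sample's deviations from its mean are independent of that mean. So the shares have the law of $q_t/\sqrt k+g_x-\bar g$, where the $g_x$ are independent $\mathcal N(0,I_{2D}/D)$ vectors with average $\bar g$. The first two bounds follow from Gaussian tails and a union bound over at most $d^{3.5}$ events.

For the third bound, a standard Gaussian $p\times k$ matrix has norm at most $\sqrt p+\sqrt k+u$ with probability at least $1-2e^{-u^2/2}$ [16, Corollary 5.35]. Taking $u=\sqrt D$ gives $\|\Xi_t\|^2\le C(1+k/D)\le C\sqrt k$, because $k\le d^2$.

**Auxiliary functions.** Put $A=5C_1$, and fix three smooth functions:

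- an odd $\sigma$ with $0\le\sigma'\le1$, equal to the identity on $[-A,A]$ and constant on $[2A,\infty)$;
- a nondecreasing $\varphi$, equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$;
- the bump $\Lambda(r)=1-\varphi(\|r\|/\delta-3)$, equal to 1 for $\|r\|\le3\delta$ and to 0 for $\|r\|\ge4\delta$.

For $y\in\mathbb R^\ell$, let $\psi(y)=(\sum_my_m^{-2})^{-1}$ if all $y_m>0$, and $\psi(y)=0$ otherwise. In the positive orthant the numbers $p_m=\psi/y_m^2$ sum to 1, and

$$\partial_m\psi=2p_m^2y_m=2\sqrt\psi\,p_m^{3/2},\qquad\partial_m\partial_{m'}\psi=8(p_mp_{m'})^{3/2}-6p_m^2\mathbf 1_{m=m'}.\tag{8}$$

Thus $\psi$ is $C^1$ on $\mathbb R^\ell$, with $\|\nabla\psi\|_1\le2\sqrt\psi$. Off the coordinate hyperplanes, the absolute values of its Hessian entries sum to at most 14.

Put $y_{t,m}=s_{t,m}z_{t,m}$ and $\psi_t=\psi(y_t)$. Then $\psi_t>0$ exactly when the sign pattern of $z_t$ is the key $s_t$.

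**The hidden tree.** Take a complete binary tree with leaves $1,\dots,T$ from left to right. For $t<T$, *node $t$* is the lowest common ancestor of leaves $t$ and $t+1$. Each internal node receives exactly one number in this way. Let

$$R_h=2^h(20+2Ah),\qquad\text{so that}\qquad R_h=2R_{h-1}+2A\cdot2^h.$$

For $x\in S$, give leaf $t$ the value $-\sqrt k\,\sigma(\langle\xi_{t,x},r\rangle)$. Give node $t$, of height $h\ge1$, the value

$$(1-\theta)H_{\rm left}+\theta\,(H_{\rm right}-R_{h-1})-2^h\sigma(\psi_t/2^h),\qquad\theta=\varphi\big((\psi_t-1)/2^h\big),\tag{9}$$

where $H_{\rm left}$ and $H_{\rm right}$ are the values of its children. By induction, a value at height $h$ is a convex combination of leaf values plus a term in $[-R_h,0]$. The weights and this term depend only on $z$.

Let $H^x(w)$ be the value of the root. The average $\bar H=\frac1k\sum_{x\in S}H^x$ obeys the same recursion, with leaf values

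$$f_t(r)=-k^{-1/2}\sum_{x\in S}\sigma(\langle\xi_{t,x},r\rangle).$$

**The public decoder.** Let

$$P(r,z)=-\frac\kappa\ell\sum_{a\in\mathcal A}\Lambda(r-a)\sum_{m=1}^\ell\sigma\Big(\frac{s(a)_m\,z_{t(a),m}}{\sqrt\ell}\Big).$$

At most one bump is nonzero at any $r$. We can therefore fix an absolute constant $0<\kappa\le\delta$ such that, everywhere,

$$|P|\le1,\qquad\|\nabla_rP\|\le\delta/2,\qquad\|\nabla^2P\|\le1,\qquad|\partial P/\partial z_{t,m}|\le\kappa\ell^{-3/2}.$$

With $\eta=\kappa/(2\ell^2)$, define

$$G(w)=\tfrac12\|r\|^2+\tfrac\eta2\|z\|^2+P(r,z),\qquad l(w,x)=G(w)+\mathbf 1_{x\in S}\,\frac Nk\,H^x(w).$$

Then $\mathcal L=G+\bar H$. The function $G$ does not depend on the secrets, so the losses outside $S$ reveal nothing.

### B.3 Smoothness, gap and stationary points

**Lemma 4.** *If (7) holds, the loss satisfies Assumption 1 with constant $L_0=C\ell^{5/2}/\rho$, and its initial gap is at most $CT\ell$.*

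*Proof.* Regard the values in the tree of $x$ as functions of $z$ and of the variables $u_t=\langle\xi_{t,x},r\rangle$. Over all values at height $h$, let $B_h$ be the supremum of the absolute value, and $B_h'$ that of the $\ell_1$ norm of the gradient. Let $B_h''$ be the supremum of the sum of the absolute Hessian entries, off the hyperplanes $z_{t,m}=0$.

We have $B_0',B_0''\le C\sqrt k$ and $B_h\le2A\sqrt k+R_h\le C\sqrt k\,\ell\,2^h$.

In (9), both $\theta$ and the last term vary only where $\psi_t\le C2^h$. By (8), in the same norms, $\theta$ has gradient at most $C2^{-h/2}$ and Hessian at most $C2^{-h}$. The last term has gradient at most $C2^{h/2}$ and Hessian at most $C$. The weights $1-\theta$ and $\theta$ sum to 1, so the product rule gives

$$B_h'\le B_{h-1}'+C\sqrt k\,\ell\,2^{h/2},\qquad B_h''\le B_{h-1}''+C2^{-h/2}B_{h-1}'+C\sqrt k\,\ell .$$

Hence $B_h'\le C\sqrt k\,\ell\,2^{h/2}$. As $J\le\ell$, it follows that $B_J''\le C\sqrt k\,\ell^2$. The gradient is continuous across the hyperplanes, so it is $B_J''$-Lipschitz from $\ell_\infty$ to $\ell_1$.

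By (7), each variable is the inner product of $w$ with a vector of norm at most $C$ whose entries are at most $C\sqrt{\ell/d}$ in absolute value. By the chain rule, each $\partial_jH^x(w)$ is $C\sqrt{k/d}\,\ell^{5/2}$-Lipschitz. After multiplication by $N/k$, the constant is $C\ell^{5/2}N/\sqrt{kd}\le C\ell^{5/2}/\rho$. The function $G$ adds at most 2. This proves the first claim.

For the gap, write $\nabla f_t(r)+q_t=k^{-1/2}\Xi_tv$ with $v_x=1-\sigma'(\langle\xi_{t,x},r\rangle)$. Since $0\le v_x\le|\langle\xi_{t,x},r\rangle|/A$, (7) gives

$$\|\nabla f_t(r)+q_t\|\le\frac{\|\Xi_t\|^2\|r\|}{A\sqrt k}\le\frac{\|r\|}5.\tag{10}$$

So $f_t(r)\ge-2\|r\|-\|r\|^2/10$, and therefore $\mathcal L\ge-4-R_J$. Finally, $\mathcal L(0)=0$ and $R_J\le CT\ell$. □

**Lemma 5.** *Let $\varepsilon_0=\kappa\ell^{-3/2}/4$. If (7) holds and $\|\nabla\mathcal L(w)\|\le\varepsilon_0$, then $\psi_T(w)>0$.*

*Proof.* The variables $(r,y)$ are coefficients in an orthonormal system, so the gradient with respect to them has norm at most $\varepsilon_0$.

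**Monotonicity.** The vector $\nabla_r\bar H$ is a convex combination of the $\nabla f_t$. By (10),

$$\|r\|\le\varepsilon_0+\delta/2+2+\|r\|/5,$$

so $\|r\|\le3$. Then $|\langle\xi_{t,x},r\rangle|<A$ for all $t,x$. Hence $\nabla f_t(r)=-q_t$ and $|f_t(r)|\le10$.

By induction, the values at height $h$ in the averaged tree lie in $[10-R_h,10]$. In particular, $H_{\rm right}-R_{h-1}\le H_{\rm left}$ at every node. The derivative of (9) in $\psi_t$ is therefore nonpositive, and it is at most $-1$ when $\psi_t\le2^{h+1}$. Since $\psi_t$ enters at no other node, (8) gives

$$\partial\bar H/\partial y_{t,m}\le0\qquad\text{for all }t,m.\tag{11}$$

**The point selects a leaf.** Walk down from the root. At node $t$, of height $h$, go left if $\psi_t<1$ and right if $\psi_t>1+2^h$. In both cases $\theta$ is locally constant, and the chosen child enters $\bar H$ with weight 1.

Suppose the walk stops at a node with $1\le\psi_t\le1+2^h$. Let $y_{t,m}$ be the smallest coordinate of $y_t$, so that $p_m\ge1/\ell$. Averaging the two expressions for $\partial_m\psi$ in (8) gives $\partial_m\psi\ge y_{t,m}/\ell^2+\ell^{-3/2}$. Thus

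$$\frac{\partial\mathcal L}{\partial y_{t,m}}\le-\frac{y_{t,m}}{\ell^2}-\ell^{-3/2}+\eta y_{t,m}+\kappa\ell^{-3/2}<-\varepsilon_0,$$

a contradiction. So the walk reaches some leaf $t$, and $\nabla_r\bar H=-q_t$.

**That leaf is the last one.** We now have $\|r-q_t\|\le\varepsilon_0+\delta/2\le\delta$, so $\|r-a_t\|<3\delta$. The active bump of $P$ is the one labelled $(t,s_t)$, and it equals 1. By (11), for every $m$,

$$\frac{\partial\mathcal L}{\partial y_{t,m}}\le\eta y_{t,m}-\kappa\ell^{-3/2}\sigma'(y_{t,m}/\sqrt\ell).$$

The right side is at most $-2\varepsilon_0$ when $|y_{t,m}|\le\sqrt\ell$, and also when $y_{t,m}<-\sqrt\ell$. Hence $y_{t,m}>\sqrt\ell$ for all $m$, which gives $\psi_t>1$.

If $t<T$, the walk to leaf $t$ turned left at node $t$, which requires $\psi_t<1$. So $t=T$. □

### B.4 The keys must be found in order

**Lemma 6.** *Let $Q_0=\lfloor kD/16\rfloor$. An algorithm that requests at most $TQ_0$ entries from $S$ outputs a point with $\psi_T>0$ with probability at most $0.01$.*

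*Proof.* Fix the algorithm's randomness. Pad its queries on $S$ and divide them into $T$ phases of $Q_0$ queries each. Count the output as one more point of phase $T$.

Consider a modified run, in which phase $t$ is answered using the tree with $\psi_u$ replaced by 0 for all $u\ge t$. Any leaf $u>t$ lies in the right subtree of node $u-1$, so it has weight zero in this tree. The answer to $(w,x,j)$ is then determined by:

- the keys and shares with index less than $t$;
- two measurements of $\xi_{t,x}$, namely $\langle\xi_{t,x},r\rangle$ and, if $j\le2D$, its $j$-th coordinate.

Condition on the keys and shares with index less than $t$. They determine all earlier phases. The points of phase $t$ are then functions of a transcript of at most $kD/8$ measurements of the shares with index $t$. These points are independent of $s_u$ for $u>t$. By Lemma 3, their joint law with $s_t$ is within total variation $e^{-D}$ of a product law in which $s_t$ is uniform.

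A fixed point has $\psi_u>0$ for at most one value of $s_u$. So the probability that some point of some phase $t$ has $\psi_u>0$ for some $u\ge t$ is at most

$$T\big(T(Q_0+1)2^{-\ell}+e^{-D}\big)\le0.01.$$

Here we used $T^2\le d$, $Q_0\le d^3$ and $2^{-\ell}\le d^{-10}$.

Outside this event, every replaced $\psi_u$ vanishes at the queried point, together with its gradient. The modified answers then equal the true ones. By induction the two runs coincide, and the output has $\psi_T=0$. □

### B.5 Proof of Theorem 2

We prove the two terms separately. In each case we draw a random loss that is admissible with probability at least $0.99$. The algorithm, stopped after $Q$ queries on $S$, must succeed on it with probability at least $0.66$.

**A) One pass is needed.** Take $\xi_x$ and $q$ as in Lemma 2, in dimension $d$, and let

$$l(w,x)=\frac L2\|w\|^2-\mathbf 1_{x\in S}\,\frac{100\,\varepsilon N}{\sqrt k}\langle\xi_x,w\rangle.$$

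Then $\nabla\mathcal L(w)=Lw-100\varepsilon q$, and the gap is $10^4\varepsilon^2\|q\|^2/(2L)$. Since $\mathbb E\|q\|^2=1$, the loss is admissible with probability at least $0.99$ when $K_0$ is large enough.

Each entry amounts to one measurement, and an $\varepsilon$-stationary output locates $q$ within distance $1/100$. If $Q\le kd/8$, Lemma 2 bounds the probability of this by $(e\cdot100^{-3/4})^d<0.1$. Hence $Q>kd/8$.

**B) Many passes are needed.** Let $c_1\le1$ be a small absolute constant. If $c_1K\rho/\ell^7<2$, part A already proves the theorem.

Otherwise, let $T$ be the largest power of two not exceeding $c_1K\rho/\ell^7$. Then $2\le T\le\sqrt d$. Also $K\rho\ge1$ gives $k\le N\le K\sqrt{dk}$, so $k\le K^2d\le d^2$. The construction of B.2 therefore applies.

Replace its loss by $\alpha\,l(w/\beta,x)$, where

$$\frac\alpha\beta=\frac\varepsilon{\varepsilon_0},\qquad\frac\alpha{\beta^2}=\frac L{L_0}.$$

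When (7) holds, Lemma 4 shows that the new loss satisfies Assumption 1 with constant $L$. Its gap is at most

$$CT\ell\,\alpha=CT\ell\,\frac{\varepsilon^2L_0}{\varepsilon_0^2L}\le\frac{CT\ell^{13/2}}{K\rho}\,F_0\le F_0,$$

provided $c_1$ is small enough. Its $\varepsilon$-stationary points correspond to the $\varepsilon_0$-stationary points of the original loss.

If $Q\le TQ_0$, then Lemmas 5 and 6, together with the probability of (7), bound the success probability by $0.02$. Hence

$$Q>TQ_0\ge c\,kd\,\frac{K\rho}{\log^7d}.$$

Combining A and B proves the theorem. □
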